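# Gas-Lift Allocation under Precedence Constraints: Separating K-Covers Is $\Sigma_2^p$-Complete

Claude

*Autonomous unpublished manuscript*

***Abstract*— K-cover inequalities were proposed as cutting planes for the piecewise-linear formulation of lift-gas allocation under precedence constraints, and their separation was left open. This paper proves that the separation problem is $\Sigma_2^p$-complete, even at the unique optimum of the linear relaxation, with unary data and a precedence graph of depth one. The hardness persists under a nearly maximal gap. Let $L$ be the number of wells with nonzero profit, and fix $0<\varepsilon<1$. It is $\Sigma_2^p$-hard to distinguish two kinds of fields whose linear bound is at least $L^{1-\varepsilon}$ times the optimum. In the first, K-covers bring the bound within a factor $1+\varepsilon$ of the optimum. In the second, they leave it unchanged, even after lifting with arbitrary nonnegative integer coefficients. Consequently, approximating the K-cover bound within $L^{1-\varepsilon}$ is $\Sigma_2^p$-hard, whereas a factor $L$ is trivial for nonnegative profits.**

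## I. INTRODUCTION

The operator of a gas-lifted oil field shares a limited supply of compressed gas among wells, some of which may produce only while others are active. Camponogara and de Conto [1] cast this task as a mixed-integer linear program (MILP). They strengthened it with the K-cover inequalities of Boyd [2], gave a facet criterion and two lifting procedures, and listed the separation of K-covers as future work.

The closest lower bounds known to us are NP-hardness results. For the ordinary knapsack problem, they concern the separation of covers [3], lifted covers [4], and extended covers and $(1,k)$-configurations [5]. Under precedence constraints, lifting was studied in [6], [7], and some lifting coefficients are strongly NP-hard to compute [7]. Such results leave room for a standard remedy, which is to find the cut by solving an auxiliary integer program [8].

This paper shows that the remedy is unavailable for K-covers unless the polynomial hierarchy collapses. With $L$ denoting the number of wells of nonzero profit, there are three results.

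- It is $\Sigma_2^p$-hard to tell whether K-covers reduce an integrality ratio of at least $L^{1-\varepsilon}$ to $1+\varepsilon$ or do not reduce it at all, even when they are lifted with nonnegative integer coefficients (Proposition 8).
- Separation is $\Sigma_2^p$-complete for K-covers, with or without either lifting procedure of [1] (Proposition 9). By contrast, deciding whether a point violates *some* valid inequality is in coNP.
- The bound given by K-covers is $\Sigma_2^p$-hard to approximate within $L^{1-\varepsilon}$, and the exponent is optimal for nonnegative profits (Proposition 10).

Second-level completeness is known for exact deletion problems, such as destroying all cliques of a given size [9]; see [10] for a general theory. A gap of $L^{1-\varepsilon}$ requires more. Every set of $L^{\varepsilon}$ profitable wells must be able to spell out a certificate, so a well cannot stand for a fixed literal or clause. In our construction, two wells of a set select a hash function, and this function assigns the roles of the others.

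Several ingredients are borrowed. The use of dispersers to create a gap at the second level is due to Umans [11]. Randomizing a witness to obtain a fractional covering follows Feige and Kilian [12]. Letting a few elements of any large set encode an arbitrary value is the idea behind the rainbows of Fiat and Naor [13]. Classifying pairs by their first differing coordinate comes from Ramsey theory [14].

Section II fixes the model, Section III turns a quantified sentence into a set system, and Section IV realizes that system as an oil field. Section V derives the lower bounds.

## II. PROBLEM DEFINITION

### A. Formulation

We work with two probe points per well, so our lower bounds apply all the more to the general model. Writing $x_n$ and $\lambda_n$ for $x_{n,2}$ and $\lambda_{n,2}$, the formulation $P_{cpl}(G)$ of [1] becomes:

$$
\begin{aligned}
J=\text{Max}\quad & \textstyle\sum_{n=1}^N \big(f^{n,1}x_n+(f^{n,2}-f^{n,1})\lambda_n\big) && (1.1)\\
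\text{S.to:}\quad & \textstyle\sum_{n=1}^N \big(l_nx_n+(u_n-l_n)\lambda_n\big)\le q && (1.2)\\
& x_n\le x_m,\quad \forall (m,n)\in E[G] && (1.3)\\
& 0\le\lambda_n\le x_n,\quad x_n\in\{0,1\},\quad \forall n && (1.4)
\end{aligned}
$$

where:

- $G$ is the acyclic precedence graph on the $N$ wells;
- $q$ is the available lift-gas rate;
- $0<l_n<u_n$ are the injection limits of well $n$; and
- $f^{n,1}$ and $f^{n,2}$ are the profits at these limits.

The following notation is used throughout:

- $L$ is the number of wells with $(f^{n,1},f^{n,2})\ne(0,0)$;
- $A(S)$ consists of the wells in $S$ and all their ancestors;
- $\gamma(S)=\sum_{n\in A(S)}l_n$ is the least gas rate that activates $S$;
- $J_{LP}$ is the value of the linear relaxation of (1); and
- $J_{\mathcal F}$ is its value after a family $\mathcal F$ of valid inequalities is added.

*Assumption 1:* $\gamma(\{n\})+u_n-l_n\le q$ for every well $n$.

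This is the condition for full dimension in [1, Proposition 3].

### B. K-Covers and Their Liftings

*Definition 1:* Let $H$ be a set of wells, none an ancestor of another, and let $1\le K\le|H|$. Suppose that $\gamma(S)>q$ for every $K$-subset $S$ of $H$. Then $H$ is:

i) a *weak K-cover* if $\gamma(S-\{n\})\le q$ for all such $S$ and all $n\in S$;

ii) a *K-cover* if $\gamma(S)-l_n\le q$ for all such $S$ and $n$; and

iii) a *proper K-cover* if the inequalities in (ii) are strict and no well belongs to $A(S')$ for every $(K-1)$-subset $S'$ of $H$.

Each condition implies the preceding one, and each gives the valid inequality

$$\sum\nolimits_{n\in H}x_n\le K-1. \qquad (2)$$

Condition (ii) is Definition 3 of [1], where our $H$ is called $H(C)$. Condition (iii) is the facet criterion of [1, Proposition 5]. Condition (i) uses the more permissive notion of minimality from [6].

*Definition 2:* A *lifted inequality* of a weak K-cover $H$ is any valid inequality

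$$\sum\nolimits_{n=1}^N\beta_nx_n\le K-1 \qquad (3)$$

with nonnegative integer coefficients and $\beta_n=1$ for $n\in H$. A *predecessor-lifted inequality* is any valid inequality obtained by adding $\sum_{n\in A(H)-H}\alpha_n(1-x_n)$ to the left side of a lifted inequality, with real $\alpha_n\ge0$.

Exact lifting in any topological order and pseudo-lifting both return lifted inequalities [1, Propositions 6 and 7]. The terms in $\alpha$ account for the lifting of predecessors in [6], [7].

*Definition 3:* The *separation problem* for a family $\mathcal F$ asks, given an instance of (1) and a rational point of its linear relaxation, whether the point violates a member of $\mathcal F$.

Recall that $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$. If a $\Sigma_2^p$-hard problem can be solved in polynomial time with unit-cost calls to an MILP solver, then the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.

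### C. Illustrative Example

This example follows the classical reduction from the clique problem [15]. Take wells $1,\dots,4$ with $l_i=1$. For each pair $i<j$, add a well $ij$ with $l_{ij}=5$, preceded by $i$ and $j$. Let $u_n=l_n+1$ and $q=18$.

Three of the added wells need 18 units of gas if they form a triangle, and 19 otherwise. Hence a set of three or more of them is a 3-cover exactly when it contains no triangle. For instance, $x_{12}+x_{23}+x_{34}+x_{14}\le2$ is a 3-cover inequality. Separation thus involves two quantifiers: it asks for *some* heavy set $H$ such that *every* $K$-subset of $H$ is infeasible.

## III. SET-SYSTEM FORMULATION OF A SENTENCE

Deciding the truth of

$$\exists a\in\{0,1\}^s\ \ \forall y\in\{0,1\}^s:\ \psi(a,y), \qquad (4)$$

where $\psi$ is a Boolean formula, is $\Sigma_2^p$-complete [16]. Fix an integer $b\ge5$. By adding unused variables, we may assume that $\psi$ has at most $s$ connectives and that $s$ is sufficiently large in terms of $b$. Hereafter, "polynomial" means polynomial in $s$ for fixed $b$.

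### A. A Test on Tuples of Strings

We use the extractor of Guruswami, Umans and Vadhan [17, Theorem 1.5], with output length half the min-entropy and error $1/(4s)$. It yields an absolute constant $c_0$ with the following property. For each power of two $P\ge2$ with $P^4\le2^s$, there is a polynomial-time map

$$\mathrm{Ext}:\{0,1\}^s\times\{1,\dots,D\}\to\mathbb F_P^2,\qquad D\le s^{c_0},$$

such that, whenever $|X|\ge P^4$, the image of $X\times\{1,\dots,D\}$ misses at most $P^2/(4s)$ points.

Let $P$ be the least power of two with $P\ge s^{c_0+1}(s+1)$, and let $r=P^4$.

*Proposition 1:* One can construct in polynomial time a 3-CNF formula $\Phi$, whose variables are the bits of strings $v_1,\dots,v_r\in\{0,1\}^s$ and some auxiliary variables, such that:

i) if (4) is false, any $r$ distinct strings extend to a satisfying assignment; and

ii) if (4) is true, there are sets $Z_c\subseteq\{0,1\}^s$, $c\in\mathbb F_P$, such that every string lies in at least $(1-1/s)P$ of them, and no satisfying assignment has all its $r$ strings in a single $Z_c$.

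*Proof:* For $c\in\mathbb F_P$ and $a\in\{0,1\}^i$, where $0\le i\le s$, the *curve* of $(c,a)$ is the graph in $\mathbb F_P^2$ of the polynomial $c+a_1\xi+\dots+a_i\xi^i$.

Given distinct strings $v_1,\dots,v_r$, strike out all points $\mathrm{Ext}(v_i,j)$. At most $P^2/(4s)$ points remain. Call $(c,a)$ a *survivor* if the curve of $(c,a')$ has no struck point for any prefix $a'$ of $a$, including the empty prefix and $a$ itself.

There are fewer than $\ell=\lceil P/s\rceil$ survivors of each length. Indeed, distinct pairs of equal length have curves that share at most $s$ points. Since $s(\ell-1)<P$, any $\ell$ such curves cover at least

$$\ell P-s\ell(\ell-1)/2\ \ge\ \ell P/2\ \ge\ P^2/(2s)$$

points, which is too many. Each survivor of positive length extends a shorter one by a bit, so all survivors can be listed in polynomial time.

Consider a verifier that receives $v_1,\dots,v_r$ and a certificate $y_1,\dots,y_P\in\{0,1\}^s$. It rejects if the $v_i$ are not distinct. Otherwise it lists the survivors $(c^1,a^1),(c^2,a^2),\dots$ of length $s$, and accepts exactly when every $\psi(a^i,y_i)$ is false. Let $\Phi$ be the standard gate-by-gate 3-CNF encoding of acceptance by a circuit for this verifier. The certificate bits and gate values are the auxiliary variables.

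If (4) is false, each $a^i$ has a falsifying $y_i$, which proves (i).

If (4) is true, fix a witness $a^*$. Let $Z_c$ contain the strings $v$ for which no $\mathrm{Ext}(v,j)$ lies on the curve of any $(c,a')$ with $a'$ a prefix of $a^*$. For given $v$, $j$ and $a'$, exactly one $c$ puts the point on the curve. Thus $v$ is missing from at most $D(s+1)\le P/s$ of the sets. If distinct strings $v_1,\dots,v_r$ all lie in $Z_c$, then $(c,a^*)$ survives, and the verifier rejects every certificate. ■

### B. Assigning Roles

Divide the variables of $\Phi$ into $h$ *slots*. Slot $i\le r$ holds the bits of $v_i$, and every other slot holds one auxiliary variable. Define:

- $k=h+2$, $d=3b$, and $t=9h^2$;
- $p$, a prime with $st^2<p\le2st^2$;
- $Q$, the least power of two exceeding both $t^b$ and $p^3$; and
- $V=\mathbb F_Q^b$ and $L=|V|=Q^b$.

These numbers are polynomially bounded, and $d\le k<Q/8$. Since $b\log_2Q\le s$ for large $s$, we can identify the points of $V$ with distinct strings in $\{0,1\}^s$.

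*Proposition 2:* There are polynomial-time maps $g_j:V\to\{1,\dots,h\}\times\{0,1\}$, indexed by $j\in\mathbb F_Q$, such that every $t$-subset of $V$ is mapped onto the whole range by some $g_j$.

*Proof:* This is universal hashing [18]. Identify the range with the residues modulo $2h$. Let $\hat v$ be the polynomial over $\mathbb F_p$ whose coefficients are the $s$ bits of $v$. Take the maps

$$v\mapsto\big((\eta\,\hat v(\tau)+\eta')\bmod p\big)\bmod 2h,\qquad \tau,\eta,\eta'\in\mathbb F_p.$$

There are $p^3<Q$ of them, so they can be indexed by $\mathbb F_Q$ with repetitions.

Fix a $t$-subset. As $s\binom t2<p$, some $\tau$ makes the values $\hat v(\tau)$ distinct on it. For random $\eta,\eta'$, its $t$ images are then pairwise independent, and each equals a given residue with probability at least $1/(4h)$. By Chebyshev's inequality, that residue is missed with probability at most $4h/t$. Some residue is therefore missed with probability at most $8h^2/t<1$. ■

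Under the index $j$, a point $v$ with $g_j(v)=(i,\omega)$ *fills* slot $i$. It fills the slot with its own string if $i\le r$, and with the bit $\omega$ otherwise.

*Definition 4:* A set $B\subseteq V$ is *$j$-faulty* if two of its points fill the same slot, or if its points fix all variables of some clause of $\Phi$ and falsify it.

Supersets of $j$-faulty sets are $j$-faulty, and every $j$-faulty set has a $j$-faulty subset of at most three points. A set of $h$ points that is not $j$-faulty fills every slot. It therefore defines a satisfying assignment whose $r$ strings belong to the set.

### C. Admissible Sets

We now let a set of points select its own index $j$. Some more notation is needed:

- $\Delta(v,v')$ is the first coordinate in which distinct $v,v'\in\mathbb F_Q^b$ differ. Among the three values of $\Delta$ on a triple, the two smallest are equal.
- A triple of points of $V$ is *skew* if its third value is strictly larger. The pair attaining that value is its *marker*.
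- For a pair $e=\{v,v'\}$, view $v$ and $v'$ as coefficient vectors of polynomials of degree less than $b$ over $\mathbb F_Q$. Let $I(e)=\{j\in\mathbb F_Q:v(j)=v'(j)\}$, so that $|I(e)|\le b-1$.
- $V_0$ is a set of $k-1$ new elements, and $W=V\cup V_0$.

*Definition 5:* A set $T\subseteq W$ with $|T|\le d$ is *forbidden* if at least one of the following holds:

i) $T$ meets $V_0$;

ii) $T$ contains two skew triples with different markers; or

iii) $T\subseteq V$ contains a skew triple with marker $e$, and $T-e$ is $j$-faulty for every $j\in I(e)$.

*Definition 6:* For $S\subseteq W$, let

$$\pi(S)=k-2-\#\{\text{skew triples in }S\}+k^3\,\#\{\text{forbidden subsets of }S\}. \qquad (5)$$

The set $S$ is *admissible* if $|S|=k$ and $\pi(S)=0$.

*Proposition 3:* The following statements hold:

i) $\pi(S)\ge0$ for every $k$-subset $S$ of $W$;

ii) every $(k+1)$-subset of $W$ has a $k$-subset that is not admissible;

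iii) if (4) is true, no set $(Z_c\cap V)\cup V_0$ contains an admissible set; and

iv) if (4) is false, every $X\subseteq V$ with $|X|\ge Q^3$ contains an admissible set.

*Proof:* (*Part i*) If $S$ has a forbidden subset, then $\pi(S)\ge k^3-\binom k3>0$. Otherwise $S\subseteq V$ and, as $d\ge6$, all its skew triples share a marker. There are then at most $k-2$ of them, so $\pi(S)\ge0$. In particular, $S$ is admissible exactly when it has no forbidden subset and has $k-2$ skew triples.

(*Part ii*) Suppose that all $k$-subsets of a $(k+1)$-set are admissible. Any two of its skew triples lie in a common $k$-subset, so they all have the same marker $e$. Deleting a point of $e$ leaves a $k$-set without skew triples, a contradiction.

(*Part iii*) Let $S$ be admissible with marker $e$. Suppose that $S-e$ is $j$-faulty for every $j\in I(e)$. For each such $j$, choose a $j$-faulty subset of $S-e$ with at most three points. These subsets and one skew triple have at most $3(b-1)+3=d$ points in all, and their union is forbidden. This is impossible.

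Hence $S-e$ is not $j$-faulty for some $j$. It has $h$ points, so it defines a satisfying assignment with all strings in $S$. By Proposition 1, $S\not\subseteq Z_c$ for every $c$. Also, $S$ avoids $V_0$.

(*Part iv*) Set $X_0=X$. For $i=1,\dots,b$, split $X_{i-1}$ into nonempty classes according to coordinate $i$, and let $X_i$ be a largest class. Since $|X_b|=1$ and $|X|>t^b$, some split has more than $t$ classes. Let $i$ be the first such split. Then

$$|X_{i-1}|\ge Q^3/t^{i-1}>Q^2,\qquad |X_i|\ge|X_{i-1}|/Q>Q.$$

Choose $t$ representatives from distinct classes of $X_{i-1}$ other than $X_i$. By Proposition 2, some $g_j$ maps them onto its whole range.

Pick one representative filling each of the slots $1,\dots,r$. These are distinct strings, so they extend to a satisfying assignment by Proposition 1. For every other slot, pick a representative that fills it with the assigned bit. The resulting set $B$ has $h$ points and is not $j$-faulty.

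Since $|X_i|>Q$, two points of $X_i$ take the same value at $j$. They form a pair $e$ with $j\in I(e)$. In $S=B\cup e$, the pair $e$ has $\Delta>i$, and every other pair has $\Delta=i$. Thus $S$ has exactly $k-2$ skew triples, all with marker $e$. No subset of $B$ is $j$-faulty, so $S$ has no forbidden subset and is admissible. ■

## IV. CUTTING PLANES

### A. The Oil Field

The gas consumed by shared predecessors can reproduce $\pi$ on sets of size $k$.

*Proposition 4:* Let $\mathcal U$ be the family of nonempty subsets of $W$ with at most $d$ elements. One can compute in polynomial time integers $\mu_U\ge1$, $U\in\mathcal U$, and $\theta\ge0$, all bounded by $L^{O(b)}$, such that every $k$-subset $S$ of $W$ satisfies

$$\sum\nolimits_{U\in\mathcal U:\,U\cap S\ne\emptyset}\mu_U=\theta+\pi(S).$$

*Proof:* Let brackets denote indicators. By (5), we can write $\pi(S)=k-2+\sum_{T\in\mathcal U}c_T[T\subseteq S]$, with computable integers $|c_T|\le k^3$. For nonempty $T$, inclusion–exclusion gives

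$$[T\subseteq S]=\sum\nolimits_{\emptyset\ne U\subseteq T}(-1)^{|U|+1}[U\cap S\ne\emptyset].$$

Therefore $\pi(S)=k-2+\sum_{U\in\mathcal U}c'_U[U\cap S\ne\emptyset]$, with integers $|c'_U|\le k^3|\mathcal U|$.

The number $\nu\ge1$ of members of $\mathcal U$ that meet a $k$-set does not depend on that set. Put $\mu_0=k^3|\mathcal U|+1$, $\mu_U=c'_U+\mu_0$, and $\theta=\mu_0\nu-(k-2)$. These values satisfy the identity. The bounds follow from $|\mathcal U|\le(2L)^d$. ■

*Definition 7:* Let

$$R=2L\sum\nolimits_{U\in\mathcal U}\mu_U,\qquad w=L(R+2L\theta+L),\qquad M=Q^{b-3}.$$

The *field of sentence* (4) consists of:

- a *terminal* for each $v\in W$, with $l_v=w$;
- for each $U\in\mathcal U$, a group of $2L\mu_U$ *light wells*, each with $l_n=1$ and arcs to the terminals of $U$; and
- a *hub*, with $l_n=Mw$ and arcs to the terminals of $V$.

Every well has $u_n=l_n+1$. The terminals of $V$ have profit 1 at both probe points, and all other profits are zero. The available rate is

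$$q=(M+k)w+2L\theta+L.$$

There are $R$ light wells and $L$ profitable wells, and $N\le L^{O(b)}$. Any $k$ terminals include one from $V$ and hence require the hub. Since $w>R$ and $w>2L\theta+L$, we obtain three facts:

(a) Any $k-1$ terminals, together with all nonterminals, need less than $q$ units of gas.

(b) A set $S$ of $k$ terminals has $\gamma(S)=q-L+2L\pi(S)$. It can be activated exactly when it is admissible, and then $L$ units are left over.

(c) No $k+1$ terminals can be activated.

Thus Assumption 1 holds, and $k-1\le J\le k$.

*Proposition 5:* Let $\delta=q/\gamma(V)$. The linear relaxation has the unique optimal solution $(x^*,0)$, where $x^*_n=\delta$ on $A(V)$ and $x^*_n=0$ elsewhere. Moreover,

$$\delta<2/Q^3,\qquad J_{LP}=\delta L\ge M/2>4kQ^{b-4}. \qquad (6)$$

*Proof:* We have $Lw\le\gamma(V)\le(M+L)w+R\le2Lw$ and $Mw\le q<(M+k+1)w\le2Mw$. Together with $Q>8k$, these give (6). In particular, $(x^*,0)$ is feasible for the relaxation.

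Let $X$ be a nonempty set of wells with $A(X)=X$, and let $i=|X\cap V|$. We claim that $i/\gamma(X)\le L/\gamma(V)$, with equality only for $X=A(V)$. This is immediate for $i=0$ and $i=L$. Otherwise,

$$\frac{i}{\gamma(X)}\le\frac{i}{(M+i)w}\le\frac{L-1}{(M+L-1)w}<\frac{L}{(M+L)w+R}\le\frac L{\gamma(V)},$$

where the strict inequality is equivalent to $(L-1)R<Mw$.

A nonnegative vector satisfying (1.3) is a nonnegative combination of the indicator vectors of its upper level sets, and each such set $X$ has $A(X)=X$. Hence every point of the relaxation satisfies

$$\sum\nolimits_{v\in V}x_v\le\frac L{\gamma(V)}\sum\nolimits_nl_nx_n\le\delta L.$$

Equality throughout forces $x$ to be a multiple of the indicator of $A(V)$ with $\sum_nl_nx_n=q$. Then $x=x^*$ and $\lambda=0$. ■

### B. K-Covers of a True Sentence

*Proposition 6:* If (4) is true, adding the inequalities of the proper K-covers reduces the linear bound to at most $(k-1)s/(s-1)$. One of them has right side $k-1$ and left side at least $J_{LP}/2$ at $x^*$.

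*Proof:* Suppose that $|Z_c\cap V|\ge k$, and let $H=(Z_c\cap V)\cup V_0$. By Proposition 3(iii) and fact (b), every $k$-subset $S$ of $H$ has $\gamma(S)>q$. By fact (a), $\gamma(S)-w<q$.

The hub does not belong to $A(V_0)$, and $|V_0|=k-1$. Any other well belongs to $A(\{v\})$ for at most $d$ terminals $v$. As $|H|\ge k-1+d$, some $(k-1)$-subset of $H$ avoids those terminals. So $H$ is a proper $k$-cover, and its inequality implies

$$\sum\nolimits_{v\in Z_c\cap V}x_v\le k-1. \qquad (7)$$

If $|Z_c\cap V|<k$, then (7) follows from $x\le1$. Averaging (7) over $c$ gives $(1-1/s)\sum_{v\in V}x_v\le k-1$, which is the first claim.

At $x^*$, the average left side of (7) is at least $(1-1/s)J_{LP}\ge J_{LP}/2>k$. An index $c$ attaining at least this average has $|Z_c\cap V|\ge k$, which proves the second claim. ■

### C. Lifting K-Covers of a False Sentence

*Proposition 7:* If (4) is false, then:

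i) $x^*$ satisfies every lifted inequality of every weak K-cover; and

ii) some point of the linear relaxation with profit $J_{LP}/2$ satisfies all predecessor-lifted inequalities.

*Proof:* (*Covers*) Let $H$ be a weak K-cover, and let $S$ be a $K$-subset of $H$. By fact (a), $S$ has at least $k$ terminals. If it had $k+1$ terminals, any $k$ of those would lie in a proper subset of $S$. They could then be activated and would be admissible, contrary to Proposition 3(ii). So every $K$-subset of $H$ has exactly $k$ terminals. In particular, $H$ meets $V$ and cannot contain the hub.

Let $Y$ be the set of light wells in $H$. If $Y=\emptyset$, then $K=k$.

If $Y\ne\emptyset$, then $|H|=K$. Otherwise $H$ would have a $(K+1)$-subset containing both a terminal and a light well. Deleting one or the other would give $K$-subsets with different numbers of terminals. The $k$ terminals of $H$ thus form a proper subset of a $K$-set, so they are admissible. Since $Y$ contains none of their ancestors, fact (b) gives $\gamma(H)=q-L+|Y|$. Therefore $|Y|>L$.

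In both cases, $K=k+|Y|$.

(*Coefficients*) Consider a lifted inequality of $H$. Activate $k-1$ terminals of $H$ and all nonterminals, as fact (a) permits. The wells of $H$ already contribute $K-1$, so every nonterminal outside $Y$ has coefficient zero. Replacing one active terminal by a terminal $v\notin H$ shows that $\beta_v\le1$. By integrality, the inequality reads

$$\sum\nolimits_{v\in X}x_v+\sum\nolimits_{n\in Y}x_n\le k-1+|Y| \qquad (8)$$

for some set $X$ of terminals.

(*Part i*) If $Y=\emptyset$, validity and fact (b) imply that $X$ contains no admissible set. Proposition 3(iv) gives $|X\cap V|<Q^3$. As $x^*$ vanishes on $V_0$, the left side of (8) at $x^*$ is less than $\delta Q^3<2\le k-1$.

If $Y\ne\emptyset$, the left side is at most $\delta(L+|Y|)\le2\delta|Y|\le|Y|$.

(*Part ii*) Let $\hat x$ equal $1/2$ on nonterminals, $\delta/2$ on $V$, and zero on $V_0$. With $\lambda=0$, it satisfies (1.3), has profit $J_{LP}/2$, and consumes $(Mw+R)/2+\delta Lw/2\le q$ units of gas.

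A predecessor-lifted inequality is (8) with additional terms $\alpha_n(1-x_n)$ on nonterminals outside $Y$. Activating only $Y$ shows that $\sum_n\alpha_n\le k-1$. These terms thus contribute at most $(k-1)/2$ at $\hat x$. The other terms contribute less than 1 if $Y=\emptyset$, and at most $\delta L/2+|Y|/2\le|Y|$ otherwise. The inequality holds in both cases. ■

## V. COMPLEXITY OF K-COVERS

The preceding propositions combine into the main result.

*Proposition 8:* Fix $0<\varepsilon<1$. It is $\Sigma_2^p$-hard, under deterministic polynomial-time many-one reductions, to distinguish the following two cases for an instance of (1):

i) the inequalities of proper K-covers reduce the linear bound to at most $(1+\varepsilon)J$;

ii) all lifted inequalities of all weak K-covers together leave the bound equal to $J_{LP}$.

This holds even for instances in which:

- the data are integers written in unary, and all profits are 0 or 1;
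- $G$ has no directed path of two arcs, and $N\le L^{O(1/\varepsilon)}$;
- the linear relaxation has a unique optimum, and $J_{LP}\ge L^{1-\varepsilon}J$; and
- in case (i), some inequality (2) of a proper K-cover has left side at least $L^{1-\varepsilon}$ times its right side at that optimum.

*Proof:* Take $b=\lceil4/\varepsilon\rceil$, so that $Q^{b-4}\ge L^{1-\varepsilon}$. Pad the sentence until $s/(s-1)\le1+\varepsilon$ and $s$ is large enough for Section III. Its field has polynomial size and polynomially bounded data, and it can be built in polynomial time.

By Proposition 6 and $J\ge k-1$, a true sentence yields case (i). By Proposition 7(i), a false sentence yields case (ii). The listed properties follow from Definition 7, Propositions 5 and 6, and $J\le k$. ■

*Proposition 9:* For problem (1), separation is $\Sigma_2^p$-complete for each of these families:

i) the inequalities (2) of K-covers, of proper K-covers, or of weak K-covers;

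ii) the exactly lifted K-cover inequalities of [1]; and

iii) the pseudo-lifted K-cover inequalities of [1].

It remains so for unary data, precedence graphs of depth one, and a point that is the unique optimum of the linear relaxation.

*Proof:* (*Hardness*) Each family consists of lifted inequalities of weak K-covers. For every proper K-cover, each family also contains an inequality at least as strong as (2). By Propositions 6 and 7(i), $x^*$ violates a member of the family exactly when (4) is true.

(*Membership*) Guess $H$ and $K$, together with the lifting order or the partition used in pseudo-lifting where applicable. One NP query decides whether some $K$-subset fails the conditions of Definition 1. The remaining condition for properness says that, for each well $n$, at least $K-1$ members $v$ of $H$ have $n\notin A(\{v\})$. It can be checked directly.

Pseudo-lifting coefficients are computable in polynomial time. Each exact coefficient is $K-1$ minus the optimum of a 0-1 program, so it can be computed with the oracle. Finally, evaluate the inequality at the given point. This places separation in $\mathrm{NP}^{\mathrm{NP}}$. ■

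For comparison, a point lies in the convex hull of the solutions of (1) exactly when it is a convex combination of at most $2N+1$ vertices. These have polynomial encoding length, so separation for the family of *all* valid inequalities is in coNP. Unless the polynomial hierarchy collapses, restricting attention to K-covers makes separation strictly harder.

*Proposition 10:* Let $\mathcal F$ be any family of predecessor-lifted inequalities that implies (2), over the linear relaxation, for every proper K-cover. This includes all families of Proposition 9. For instances with nonnegative profits:

i) for each fixed $0<\varepsilon<1$, it is $\Sigma_2^p$-hard to compute a number $z$ with $J_{\mathcal F}\le z\le L^{1-\varepsilon}J_{\mathcal F}$;

ii) the same holds with the factor $N^{c}$, for an absolute constant $c>0$; and

iii) a number $z$ with $J_{\mathcal F}\le z\le LJ_{\mathcal F}$ can be computed in polynomial time.

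*Proof:* Use the fields of Proposition 8. For a true sentence, Proposition 6 gives $J_{\mathcal F}\le2k$, so $z\le2kQ^{b-4}$. For a false sentence, Proposition 7(ii) and (6) give $z\ge J_{LP}/2>2kQ^{b-4}$. Thus $z$ decides (4), which proves (i).

Taking $\varepsilon=1/2$ gives $N\le L^{O(1)}$ and hence (ii).

For (iii), let $f^*$ be the largest profit at any probe point. Assumption 1 gives $f^*\le J\le J_{\mathcal F}\le J_{LP}\le Lf^*$, so $z=Lf^*$ suffices. ■

## VI. CONCLUSIONS AND FUTURE WORKS

Unless the polynomial hierarchy collapses, no polynomial-time procedure separates K-covers exactly, even with free calls to an MILP solver. Under the same assumption, no such procedure detects every field in which K-covers would remove almost all of the integrality gap. Neither lifting procedure of [1] changes this. These are worst-case statements, and they leave room for heuristics and for special cases. For example, separation of (2) with $K$ fixed is in NP.

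Two limits of the results suggest further work. First, the approximation exponent is tight in the number $L$ of profitable wells, but in the total number of wells we obtain only $N^c$. Second, the proof uses the integrality of the coefficients $\beta_n$ and the minimality built into K-covers. In our fields, the valid inequality $\sum_{v\in V}x_v\le k$ nearly closes the gap, yet for a false sentence it lies outside the families studied here. Fractional lifting, and cardinality cuts without a minimality requirement, are therefore natural candidates for strengthening the formulation.
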